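# Regularized Optimal Transport and Exact Ecological Inference: A Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muzellec, Nock, Patrini and Nielsen proposed regularized transportation plans as estimates of a table of votes known only through its marginals. We determine exactly how far such a plan can be from the Bayesian answer. Suppose that voters choose independently, with log-odds given by the ground cost. Over all costs, regularization strengths, marginals and population sizes, the supremum of the gap between a cell of the $n\times k$ Sinkhorn plan and its posterior mean is $(\min(n,k)-1)\kappa$ voters, where $\kappa=\max_{x>0}x\,(1-I_1(2x)/I_0(2x))=0.3044\ldots$ With at most four parties, every cell is thus within one voter of its posterior mean. Every other Tsallis exponent has a worst-case error linear in the population. The bound follows from a sharp conditioning inequality for distributions with stable generating polynomials. We also show that the plan gives the posterior standard deviation of every linear statistic up to an error independent of the population, and we prove a Bernstein–von Mises theorem with no assumption on the cost or the marginals.

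## 1 Introduction

Ecological inference asks for the interior of a contingency table given its marginals. A typical instance is the vote of each demographic group in a county, given a census and an election result [19]. Muzellec, Nock, Patrini and Nielsen [24] observed that side information defines a ground cost between groups and parties. They proposed to answer with the plan of Tsallis regularized optimal transport (TROT), which for the exponent $q=1$ is Sinkhorn's plan [10, 28]. Their evidence that the plan recovers the table was experimental.

A statistician with the same side information would turn it into voting probabilities and condition on the totals. The resulting posterior mean is a ratio of permanents. The plan is far easier to compute, and large deviation heuristics say that the two agree to leading order. But real tables mix huge groups with tiny ones, and landslides with close races. It is not clear what survives of the agreement there.

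We make three contributions. (i) We find the exact worst-case gap between the Sinkhorn plan and the posterior mean, for every shape of table. It depends neither on the population nor on the cost, and no other Tsallis exponent has this property. (ii) We derive it from a sharp inequality on conditioning distributions with stable generating polynomials. (iii) We show that the plan also controls the posterior variance and distribution of every linear statistic, uniformly over costs and marginals.

The closest earlier results concern two parties. For $2\times2$ tables, the plan is Cornfield's approximation to the noncentral hypergeometric mean [9], refined in [21] and studied asymptotically in [20]. With one row per voter, it is the "logit shift" of election analysts. Rosenman and Olivella [26] show that in large samples its error per voter is of the order of the inverse variance of the total, in line with Hájek's expansion for rejective sampling [17].

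For larger tables there are Gaussian approximations and limit theorems under regularity assumptions on the weights or marginals [4, 12, 16, 22]. Without such assumptions, the results we know bound the *value* of the permanent. Gurvits's capacity method [15, 7] is of this kind. So is the result of [2], which bounds the error of the Sinkhorn approximation by a factor $e^{O(k\log N)}$ for $N$ voters and $k$ parties. Combined with concentration, these bounds give an error of $O(\sqrt{Nk\log N})$ voters in a cell. We obtain $(k-1)\kappa$, and this is optimal. To our knowledge the exact constant is new even for $2\times2$ tables.

Section 2 gives the definitions. Section 3 compares plans with posterior means, Section 4 treats the posterior distribution, and Section 5 concludes. Complete proofs are in the Supplementary Material (SM).

## 2 Basic definitions and concepts

Let $n,k\ge2$. Let $r\in\mathbb Z^n$ and $c\in\mathbb Z^k$ have positive entries and a common sum $N$. We count in voters, so $U(r,c)$ is the polytope of nonnegative real $n\times k$ matrices with row sums $r$ and column sums $c$. For a matrix $B$, a set of rows $S$ and a column $j$, write $B(S,j)=\sum_{i\in S}B_{ij}$.

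**The plan.** Fix any real cost matrix $M$ and $\lambda>0$, and let $K_{ij}=e^{-\lambda M_{ij}}$. The Sinkhorn plan $P$ is the minimizer in

$$F(M)=\min_{B\in U(r,c)}\ \lambda\langle B,M\rangle+\sum_{i,j}B_{ij}\log B_{ij}.\tag{1}$$

It is the only element of $U(r,c)$ that is a *scaling* of $K$, that is, of the form $\mathrm{diag}(a)K\mathrm{diag}(b)$ with $a,b>0$ [28].

For $q>0$, $q\neq1$, the TROT$(q,\lambda,M)$ plan of [24] is, in our units, $N$ times the minimizer over $U(r/N,c/N)$ of
$$\lambda\langle B,M\rangle-\frac1{1-q}\sum_{i,j}(B_{ij}^q-B_{ij}).$$

**The posterior.** Each of the $r_i$ members of group $i$ independently picks party $j$ with probability proportional to $K_{ij}b_j$. The vector $b>0$ is the local popularity of the parties, and may be unknown. Given the party totals $c$, the table of votes $X$ has law

$$\Pr(X=x)=\frac1{Z(M)}\prod_{i,j}\frac{K_{ij}^{x_{ij}}}{x_{ij}!},\qquad x\in U(r,c)\cap\mathbb Z^{n\times k}.\tag{2}$$

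This law does not depend on $b$, and it treats rows and columns symmetrically. We write $Q=\mathbb EX$ for the *posterior mean*. Taking all $r_i=1$ gives each voter their own costs. So (2) covers all independent voters with positive choice probabilities.

**The constant.** With $I_0,I_1$ the modified Bessel functions, let

$$\beta(x)=x\left(1-\frac{I_1(2x)}{I_0(2x)}\right),\qquad \kappa=\max_{x>0}\beta(x)=0.3044\ldots,\qquad\varepsilon=(k-1)\kappa .$$

The function $\beta$ tends to $0$ at $0$ and to $1/4$ at infinity. Its maximum is attained near $x=0.85$.

**Stability.** A polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. We call a random vector of nonnegative integers *stable* if its coordinates have a constant sum and its probability generating polynomial is stable. Stable vectors with coordinates in $\{0,1\}$ are the homogeneous strongly Rayleigh measures of [6].

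## 3 Transportation plans and posterior means

Our main result is the following.

**Theorem 1.** *For all $M,\lambda,r,c$, every set of rows $S$ and every column $j$,*
$$|Q(S,j)-P(S,j)|\le(k-1)\kappa.\tag{3}$$
*Consequently, with $d=\min(n,k)$,*
$$\max_{i,j}|Q_{ij}-P_{ij}|\le(d-1)\kappa,\qquad\sum_{i,j}|Q_{ij}-P_{ij}|\le2d(d-1)\kappa.$$
*More generally, if $P'$ is a scaling of $K$ with row sums $r$ and column sums $c'$, then*
$$|Q(S,j)-P'(S,j)|\le(k-1)\kappa+\tfrac12\|c'-c\|_1.$$

The last statement certifies every row-normalized iterate of Sinkhorn's algorithm, so convergence is not needed. The bound per cell cannot be improved, and the bound on the total is within a factor $4$ of the truth.

**Theorem 2.** *For every $n,k\geq 2$, with suprema over $M,\lambda,r,c$,*
$$\sup\ \max_{i,j}|Q_{ij}-P_{ij}|=(d-1)\kappa,\qquad \sup\ \sum_{i,j}|Q_{ij}-P_{ij}|\ge2\kappa\left\lfloor\frac{(d+1)^2}4\right\rfloor.$$

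Theorem 1 passes to hierarchical models. Suppose that $M$ and $b$ are random with any prior, and that voters are independent given them, as in count models of ecological inference [14, 25]. Averaging (3) over the posterior of $M$ shows that each cell of the posterior mean is within $\varepsilon$ of the posterior average of the Sinkhorn plans.

Behind Theorem 1 is a general fact: fixing a coordinate of a stable vector at its mean moves any sum of the other coordinates by at most $\kappa$ in expectation, and these errors only add.

**Theorem 3.** *Let $(W,W',Y_1,\dots,Y_m)$ be a stable random vector, and let $c\in\mathbb Z^m$ satisfy $\Pr(Y=c)>0$. Then*
$$\mathbb E[W\mid Y=c]\le\mathbb EW+m\kappa+\sum_{l=1}^m(\mathbb EY_l-c_l)_+.\tag{4}$$
*In particular, if $\mathbb EY=c$, then $|\mathbb E[W\mid Y=c]-\mathbb EW|\le m\kappa$. This constant is optimal for every $m$.*

Like Gurvits's proof of the van der Waerden bound [15], the proof removes one variable at a time. It tracks expectations, where that proof tracks the size of a coefficient.

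Theorem 3 applies to any homogeneous strongly Rayleigh measure whose ground set is split into $k$ blocks. Conditioning the block counts to equal their means changes the expected count of any subset of a block by at most $(k-1)\kappa$. Examples are weighted spanning trees, determinantal projection processes, and ballots on which each voter marks a fixed number of candidates with product weights.

Within the Tsallis family, bounded error singles out $q=1$, even if the cost may be refitted.

**Theorem 4.** *Fix $M,\lambda$ in (2). Let $q>0$, $q\ne1$, and let $M'$ and $\lambda'>0$ be arbitrary. There are marginals $r,c$ and $\gamma>0$ such that, for the marginals $tr,tc$ with any integer $t\geq1$, some cell of the TROT$(q,\lambda',M')$ plan differs from $Q$ by at least $\gamma t-\varepsilon$.*

## 4 The posterior distribution

Consider now a linear statistic $\langle A,X\rangle$, such as a cell, the gap in support between two groups, or the realized transport cost. Define

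$$\|A\|=\sum_{j=1}^k\Big(\max_iA_{ij}-\min_iA_{ij}\Big),\qquad \sigma_A^2=\min_{u\in\mathbb R^n,\ v\in\mathbb R^k}\sum_{i,j}P_{ij}(A_{ij}-u_i-v_j)^2 .$$

The seminorm $\|A\|$ is at most $1$ for the statistic $X(S,j)$, and at most $k$ when $A$ has entries in $[0,1]$. Computing $\sigma_A$ from the plan is a weighted least squares problem. The key to the posterior distribution is a zero-free region of Lee–Yang type.

**Theorem 5.** *For every real matrix $A$ and complex $z$ with $|\mathrm{Im}\,z|\cdot\|A\|<\pi$, we have $\mathbb Ee^{z\langle A,X\rangle}\ne0$.*

For entries in $[0,1]$, the strip has half-width at least $\pi/k$. The sector-stability theorem of [1] for $k$ partition constraints gives a width exponentially small in $k$.

**Theorem 6.** *For all $M,\lambda,r,c$ and every real matrix $A$,*
$$|\mathbb E\langle A,X\rangle-\langle A,P\rangle|\le\varepsilon\|A\|,\tag{5}$$
$$\Big|\sqrt{\mathrm{Var}\langle A,X\rangle}-\sigma_A\Big|\le\sqrt{2\varepsilon}\,\|A\|.\tag{6}$$
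*If $\sigma_A>0$ and $\Phi$ is the standard normal distribution function, then*
$$\sup_{x\in\mathbb R}\big|\Pr\big(\langle A,X-P\rangle\le x\sigma_A\big)-\Phi(x)\big|\le\frac{(k+10)\|A\|}{\sigma_A}.\tag{7}$$

So the plan supplies credible intervals with a computable bound on their error in coverage. No cell or marginal needs to be large, provided $\sigma_A$ is large compared with $k\|A\|$. This extends the asymptotic normality proved in [20] for $2\times2$ tables to all shapes and all linear statistics.

The last consequence concerns fitting the cost. Up to explicit factors, $Z(M)$ is the likelihood of the observed totals. Its logarithmic increments are given by Sinkhorn values, up to an error independent of $N$.

**Corollary 7.** *For all cost matrices $M,M'$,*
$$\left|\log\frac{Z(M)}{Z(M')}+F(M)-F(M')\right|\le\varepsilon\lambda\|M-M'\|.$$

## 5 Discussion and conclusion

The Florida tables of [24] have $k=3$ parties. In each county, and for any ground cost, every cell of the Sinkhorn plan is within $0.61$ voters of its posterior mean. The absolute errors over the whole table sum to less than $3.66$ voters. The posterior standard deviation of a cell is within $1.11$ voters of $\sigma_A$. These figures stay the same if the six ethnic groups are replaced by one row per voter.

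Our results compare two answers computed from the same side information. They do not say that the cost is correct, and they do not identify it from the marginals. They do bear on the experiments of [24], where $q=2.8$ beat $q=1$ for one cost matrix. Exact finite-population inference with the same cost and $\lambda$ would have reproduced the Sinkhorn table to within a voter per cell. A systematic gain from $q\neq1$ therefore reflects a departure from model (2) with that cost.

Two questions remain open. One is the exact constant for the total error. The other is whether $k$ can be replaced by an effective rank of the plan, which would make the bounds informative when both supports are large.

---

# Supplementary Material: proofs

Section A proves the inequalities of Theorem 3. Section B proves Theorem 1. Section C proves Theorem 2 and the optimality claim in Theorem 3. Sections D and E prove Theorems 4 and 5. Section F proves Theorem 6 and Corollary 7.

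We use the standard closure properties of stable polynomials [27, Lemma 2.4]. Identifying variables, differentiating, or setting a variable to a real value gives a polynomial that is stable or identically zero. Hence a stable random vector stays stable when coordinates are merged by addition. It also stays stable when one coordinate is conditioned on a value of positive probability and then dropped.

## A Proof of Theorem 3

We treat $2\times2$ tables first, then two parties, then one conditioning of a stable vector.

**Lemma 8.** *For $n=k=2$, $Q_{11}-P_{11}\le\kappa$.*

*Proof.* Transposing if needed, write
$$P=\begin{pmatrix}a&x\\y&b\end{pmatrix},\quad x\le y,\qquad X=\begin{pmatrix}a+\Delta&x-\Delta\\y-\Delta&b+\Delta\end{pmatrix}.$$
Scaling $K$ does not change (2), so we may take $K=P$. Keep the marginals fixed and let $x$ vary between $0$ and its given value. Then $a+x$, $b+x$ and $y-x$ are constant, and all entries are positive for $x>0$.

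Let $\delta(x)=\mathbb E\Delta$. Since $X_{12}\ge0$, we have $\delta\le x$. Put $h=1/a+1/b+1/x+1/y$. The laws of $X_{11}$ form an exponential family with natural parameter $\log(ab/xy)$, whose derivative in $x$ is $-h$. Hence
$$\delta'=1-h\,(\mathbb E\Delta^2-\delta^2).\tag{8}$$

We also have the classical identity $\mathbb E[X_{11}X_{22}]/(ab)=\mathbb E[X_{12}X_{21}]/(xy)$. Indeed, both sides equal $1/Z$ times the total weight of the tables whose four marginals are each smaller by one. Expanding it gives
$$h\delta=\Big(\frac1{xy}-\frac1{ab}\Big)\mathbb E\Delta^2\le\frac{\mathbb E\Delta^2}{xy}.\tag{9}$$

Let $t=x/a+x/b$. Then $xh=1+t+x/y\le2+t$. By the inequality of arithmetic and geometric means, $xyh^2=(y/x)(1+t+x/y)^2\ge4(1+t)$. So wherever $\delta\ge0$, (8) and (9) give
$$\delta'\le1-4(1+t)\delta+(2+t)\frac{\delta^2}x\le1-4\delta+\frac{2\delta^2}x,\tag{10}$$
where the last step uses $\delta\le x$.

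Now let $\xi$ have the Bessel law $\Pr(\xi=s)\propto x^{2s}/(s!)^2$, $s=0,1,\dots$ The series for $I_0$ and $I_1$ give $\mathbb E\xi=x-\beta(x)$, and a shift of index gives $\mathbb E\xi^2=x^2$. So $0\le\beta\le x$. From $\frac{d}{dx}\mathbb E\xi=\frac2x\mathrm{Var}\,\xi$ we obtain
$$\beta'=1-4\beta+\frac{2\beta^2}x .$$

Wherever $\delta>\beta$, subtracting this from (10) yields
$$(\delta-\beta)'\le(\delta-\beta)\Big(\frac{2(\delta+\beta)}x-4\Big)\le0.$$
Suppose that $\delta-\beta$ were positive at some $x_1$. It would then be at least as large on all of $(0,x_1]$, which contradicts $\delta-\beta\le x$. Thus $\delta\le\beta\le\kappa$. ∎

**Lemma 9.** *Let $B_1,\dots,B_D$ be independent Bernoulli variables whose means $p_a$ sum to an integer $c$. Let $\pi_a=\mathbb E[B_a\mid\sum_{a'} B_{a'}=c]$. Then*
$$\sum_a(p_a-\pi_a)_+=\sum_a(\pi_a-p_a)_+\le\kappa.$$

*Proof.* The support of $\sum_aB_a$ is an interval of integers whose convex hull contains $c$, so the conditioning event has positive probability. The equality holds because $\sum_a\pi_a=\sum_ap_a$.

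Fix a set $S$, and let $T=\sum_{a\in S}B_a$, $T'=\sum_{a\notin S}B_a$ and $\mu=\mathbb ET$. We must show that
$$\mathbb E\big[(T-\mu-\kappa)\mathbf 1_{T+T'=c}\big]\le0.\tag{11}$$

We use a theorem of Hoeffding [18, Corollary 2.1]. For any function $g$, the maximum of $\mathbb Eg(T)$ over success probabilities with a given sum is attained at a point where they take at most one value outside $\{0,1\}$. Apply this to $T$ with the law of $T'$ fixed, and then to $T'$. The left side of (11) does not decrease.

Deterministic trials can be removed by shifting $\mu$ and $c$. So we may assume that $T\sim\mathrm{Bin}(s,p)$ and $T'\sim\mathrm{Bin}(s',p')$, with $0<p,p'<1$ and $sp+s'p'=c$. If $s$ or $s'$ is zero, then $T=\mu$ on the event in (11), and we are done. Otherwise, the conditional table of successes and failures has law (2) with
$$K=P=\begin{pmatrix}sp&s(1-p)\\s'p'&s'(1-p')\end{pmatrix},$$
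and (11) is Lemma 8. ∎

**Lemma 10.** *Let $(Y,V,V')$ be a stable random vector with $\Pr(Y=c)>0$. Then*
$$\mathbb E[V\mid Y=c]\le\mathbb EV+\kappa+(\mathbb EY-c)_+ .$$

*Proof.* Let $g(z,w,w')$ be the generating polynomial, homogeneous of degree $N$. Put
$$G(z)=\mathbb Ez^Y,\qquad G_V(z)=\mathbb E[Vz^Y],\qquad G_{V'}(z)=\mathbb E[V'z^Y].$$
The polynomial $G$ is stable with nonnegative coefficients. So it is a constant multiple of $z^{e}\prod_{a=1}^D(z+\rho_a)$, with $e\geq 0$ an integer and all $\rho_a>0$.

*Step 1: partial fractions.* Fix $z$ with $\mathrm{Im}\,z>0$. The polynomial $w\mapsto g(z,w,1)$ has no roots in the open upper half-plane, and it does not vanish at $w=1$. Its logarithmic derivative at $1$ is $G_V(z)/G(z)$, which therefore has nonpositive imaginary part.

It follows that the poles of the real rational function $G_V/G$, which lie among the roots of $G$, are simple and have positive residues. For $z>0$ this function takes values in $[0,N]$, so it has no pole at $0$ or at infinity. The same holds for $G_{V'}/G$.

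Since $Y+V+V'=N$,
$$\frac{G_V}G+\frac{G_{V'}}G=N-\frac{zG'}G=N-e-D+\sum_{a=1}^D\frac{\rho_a}{z+\rho_a}.$$
So each residue of $G_V/G$ lies between $0$ and the corresponding residue of the right side. Hence there are $C\in\mathbb R$ and $\theta_a\in[0,1]$ with
$$\frac{G_V(z)}{G(z)}=C+\sum_a\theta_a\frac{\rho_a}{z+\rho_a}.\tag{12}$$

*Step 2: tilting.* For $z>0$, let $\mathbb E_z$ denote expectation after reweighting by $z^Y$, and let $p_a(z)=z/(z+\rho_a)$. Then
$$\mathbb E_zY=e+\sum_ap_a(z),\qquad \mathbb E_zV=C+\sum_a\theta_a(1-p_a(z)).$$
The differences $p_a(1)-p_a(z)$ all have the same sign, so
$$\mathbb E_zV\le\mathbb EV+(\mathbb EY-\mathbb E_zY)_+.\tag{13}$$
If $c=e$ or $c=e+D$, let $z\to0$ or $z\to\infty$ respectively. The tilted law tends to the conditional law, and (13) proves the lemma.

*Step 3: conditioning.* Otherwise, choose $z$ with $\mathbb E_zY=c$. Let $B_a$ be independent Bernoulli variables with means $p_a(z)$, and let $\pi_a$ be their conditional means given that their sum is $c-e$. The coefficient of $\zeta^c$ in $\rho_aG(\zeta)/(\zeta+\rho_a)$, divided by that in $G(\zeta)$, equals $1-\pi_a$. Multiplying (12) by $G$ and comparing coefficients therefore gives
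$$\mathbb E[V\mid Y=c]=C+\sum_a\theta_a(1-\pi_a).$$
By Lemma 9,
$$\mathbb E[V\mid Y=c]-\mathbb E_zV=\sum_a\theta_a(p_a(z)-\pi_a)\le\kappa.$$
Together with (13), this proves the lemma. ∎

We now prove (4) by induction on $m$, the case $m=0$ being trivial. Let $\mathbb E'$ denote expectation given $Y_1=c_1$. Under this conditioning, $(W,W',Y_2,\dots,Y_m)$ is stable. Let
$$J=\{l\ge2:\mathbb E'Y_l>c_l\},\qquad V=W+\sum_{l\in J}Y_l .$$
The induction hypothesis reads
$$\mathbb E[W\mid Y=c]\le\mathbb E'V-\sum_{l\in J}c_l+(m-1)\kappa.$$
Merge all coordinates other than $Y_1$ and those of $V$ into $V'$. Lemma 10 gives $\mathbb E'V\le\mathbb EV+\kappa+(\mathbb EY_1-c_1)_+$. Finally,
$$\mathbb EV-\sum_{l\in J}c_l\le\mathbb EW+\sum_{l\ge2}(\mathbb EY_l-c_l)_+ .$$
These three inequalities give (4).

If $\mathbb EY=c$, conditioning does not change the mean of $W+W'$. Applying (4) to $W'$ then gives the lower bound. ∎

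## B Proof of Theorem 1

Let the voters of group $i$ independently pick party $l$ with probability $P'_{il}/r_i$. Since $P'$ is a scaling of $K$, their table has law (2) given the totals $c$.

Let $W$ and $W'$ count the votes for $j$ from the groups inside and outside $S$. For $l\ne j$, let $Y_l$ count the votes for $l$. The generating polynomial of $(W,W',Y)$ is a product of $N$ nonzero linear forms with nonnegative coefficients, so it is stable. Fixing the $k-1$ totals $Y_l$ also fixes the total of $j$. Thus (4) gives
$$Q(S,j)-P'(S,j)\le\varepsilon+\sum_{l\ne j}(c'_l-c_l)_+ .$$
The same inequality for the complement of $S$ gives
$$P'(S,j)-Q(S,j)\le\varepsilon+\sum_{l\ne j}(c'_l-c_l)_++(c'_j-c_j).$$
Both right sides are at most $\varepsilon+\sum_l(c'_l-c_l)_+=\varepsilon+\frac12\|c'-c\|_1$. Taking $P'=P$ proves (3).

Each column of $Q-P$ sums to zero, and by (3) its positive entries sum to at most $\varepsilon$. So $\sum_{i,j}|Q_{ij}-P_{ij}|\le2k\varepsilon$. Both (1) and (2) are symmetric under transposition, so $k$ can be replaced by $d$ in this bound and in the bound for a single cell. ∎

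## C Proof of Theorem 2

The extremal tables contain independent pairs of Poisson counts conditioned to be equal, which have the Bessel law (see [11]). A pair of Poisson variables is also extremal in the inequality of [3] for Bernoulli sums.

First let $n=k=d$, and allow zero entries in $K$. Fix $1\le\ell<d$ and a large integer $L$. For $x=(x_{\ell+1},\dots,x_d)$ with sum $s$, define a matrix $T(x)$ by
$$T_{\ell t}=T_{t1}=x_t,\quad T_{tt}=L-x_t\qquad(t>\ell),$$
$$T_{ii}=L-s\quad(i\le\ell),\qquad T_{i,i+1}=L+s\quad(i<\ell),$$
with all other entries zero. Its marginals are positive integers that do not depend on $x$. Conversely, every matrix with these marginals supported on these cells is some $T(x)$, because the entries $T_{\ell t}$ determine the others one after another.

Choose $\mu$ with $\beta(\mu)=\kappa$, and let $K=T(\mu,\dots,\mu)$. This matrix already has the right marginals, so $P=K$. Under (2), $X=T(x)$ with probability proportional to
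$$\prod_{t>\ell}\frac{\mu^{2x_t}}{(x_t!)^2}\ \prod_{\alpha}\frac{K_\alpha^{T_\alpha(x)}}{T_\alpha(x)!}.$$
Here $\alpha$ ranges over the cells whose definition contains $L$, and a factor is zero if $T_\alpha(x)<0$.

Divide the factor of each $\alpha$ by $\max_{v\in\mathbb N}K_\alpha^v/v!$, which is attained at $v=\lfloor K_\alpha\rfloor$. The factor then lies in $[0,1]$. For fixed $x$ it tends to $1$ as $L\to\infty$, because $K_\alpha$ and $T_\alpha(x)$ are both $L+O(1)$. By dominated convergence, $\mathbb Ex_t$ tends to the Bessel mean $\mu-\kappa$.

So each of the $3(d-\ell)$ cells in the first line of the definition of $T$ has absolute error tending to $\kappa$. Each of the $2\ell-1$ cells in the second line has absolute error tending to $(d-\ell)\kappa$. Therefore
$$Q_{11}-P_{11}\to(d-\ell)\kappa,\qquad\sum_{i,j}|Q_{ij}-P_{ij}|\to2\kappa(d-\ell)(\ell+1).$$
Take $\ell=1$ for the first claim and $\ell=\lfloor d/2\rfloor$ for the second.

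If $n>d$, add rows with marginal $1$ supported on the first column, and increase that column's marginal accordingly. This changes none of the errors. The case $k>d$ is symmetric.

It remains to remove the zeros. Replace them by $\eta>0$ to get $K^\eta$, and let $\eta\to0$ with $L$ fixed. Clearly $Q^\eta\to Q$. The plan $P^\eta$ minimizes $\sum B_{ij}\log(B_{ij}/K^\eta_{ij})$ over $U(r,c)$, and this function vanishes at $B=K$. So any limit point $B$ of $P^\eta$ is supported on the support of $K$ and satisfies $\sum B_{ij}\log(B_{ij}/K_{ij})\le0$. Since $B$ and $K$ have the same mass, Gibbs' inequality gives $B=K$.

This proves Theorem 2. Through the construction in Section B with $k=m+1$, it also shows that $m\kappa$ is optimal in Theorem 3. ∎

## D Proof of Theorem 4

Both plans are multiplied by $t$ when the marginals are. By Theorem 1, it suffices to find marginals at which they differ.

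Suppose there are none. The Sinkhorn plan is positive, so it is then a stationary point of the TROT objective in the direction $E_{11}+E_{22}-E_{12}-E_{21}$. Writing $p=P/N$, this says that
$$D(p)=p_{11}^{q-1}+p_{22}^{q-1}-p_{12}^{q-1}-p_{21}^{q-1}$$
equals a constant depending only on $q,\lambda',M'$. The Sinkhorn plan depends continuously on positive marginals, and rational marginals are dense. So $D$ is constant over all scalings of $K$ of total mass one.

Multiply row $2$ and column $2$ of $K$ by $\eta$, normalize, and let $\eta\to0$. If $q<1$, the term $p_{22}^{q-1}$ dominates and $D\to+\infty$, a contradiction. If $q>1$, then $D$ has a positive limit. Using row $2$ and column $1$ instead gives a negative limit, again a contradiction. ∎

## E Proof of Theorem 5

Decomposing each column of $A$ into level sets gives
$$A=\mathbf 1v^\top+\sum_{t=1}^m\alpha_tA_t,\qquad\alpha_t\ge0,\qquad\sum_t\alpha_t=\|A\|,\tag{14}$$
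where $A_t$ is the indicator matrix of a set $S_t\times\{j_t\}$. The first term has constant inner product with the elements of $U(r,c)$. So it suffices to show that the entire function
$$\psi(z_1,\dots,z_m)=\mathbb E\exp\Big(\sum_tz_tX(S_t,j_t)\Big)$$
does not vanish when $\sum_t|\mathrm{Im}\,z_t|<\pi$.

*One complex coordinate.* In Section B, the vector $(W,W')$ is stable given the totals. So $\mathbb Ew^{X(S,j)}$ has only real nonpositive roots, for every positive $K$. Real coordinates of $z$ can be absorbed into $K$. Hence $\psi(z)\ne0$ when at most one coordinate is not real and its imaginary part lies in $(-\pi,\pi)$.

*The general case.* We use analytic discs, as in the classical proofs of the tube theorem. Let $\sum_t|\mathrm{Im}\,z_t|<\pi$. Choose disjoint arcs of the unit circle with normalized lengths greater than $|\mathrm{Im}\,z_t|/\pi$. Choose smooth real functions $h_t$ supported on these arcs, with $|h_t|<\pi$ and with mean $\mathrm{Im}\,z_t$ over the circle.

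Let $H_t$ be holomorphic in the disc and continuous on its closure, with $\mathrm{Im}\,H_t=h_t$ on the circle and $H_t(0)=i\,\mathrm{Im}\,z_t$. For $s\in[0,1]$, consider
$$\zeta\mapsto\psi\big(\mathrm{Re}\,z+sH(\zeta)\big).$$
By the first case, this function has no zeros on the circle. For $s=0$ it is a nonzero constant. By the argument principle, it has no zeros in the disc for any $s$. Taking $s=1$ and $\zeta=0$ gives $\psi(z)\ne0$. ∎

## F Proofs of Theorem 6 and Corollary 7

Inequality (5) follows from (3) and (14).

Along $M+\theta A$, the derivative of $\log Z$ is $-\lambda\langle A,Q\rangle$. By the envelope theorem, that of $F$ is $\lambda\langle A,P\rangle$. Integrating (5) along the segment from $M'$ to $M$ proves Corollary 7.

For (6) and (7), the case $\|A\|=0$ is trivial, so by homogeneity we assume $\|A\|=1/2$. Write $T=\langle A,X\rangle$, $s^2=\mathrm{Var}\,T$ and $\sigma=\sigma_A$. Let $P^\theta$ and $Q^\theta$ be the plan and the posterior mean for the kernel $K_{ij}e^{\theta A_{ij}}$, and set
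$$f(\theta)=\langle A,Q^\theta\rangle,\qquad\bar f(\theta)=\langle A,P^\theta\rangle .$$
Since (5) holds for every kernel, $|f-\bar f|\le\varepsilon/2$ on all of $\mathbb R$.

**Lemma 11.** *We have $\bar f'(0)=\sigma^2$ and $|\bar f''|\le\|A\|\,\bar f'$.*

*Proof.* The plan $P^\theta$ is smooth in $\theta$ by the implicit function theorem. Call a matrix *additive* if it has the form $(u_i+v_j)$. Differentiating the scaling form gives $\dot P_{ij}=P_{ij}R_{ij}$, with $A-R$ additive.

The marginals are fixed, so $R$ is orthogonal to all additive matrices for the weights $P_{ij}$. Thus $R$ is the least squares residual of $A$. Since $\dot R$ is additive,
$$\bar f'=\sum_{i,j} P_{ij}R_{ij}^2,\qquad\bar f''=\sum_{i,j} P_{ij}R_{ij}^3 .$$

It remains to show that $|R_{ij}|\le\|A\|$. By (14) and linearity, it suffices to show that the residual of the indicator of $S\times\{j\}$ has entries in $[-1,1]$. Write this residual as $\mathbf 1_{i\in S}-u_i$ in column $j$, and as $v_l-u_i$ in each column $l\ne j$.

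Orthogonality says that each $v_l$ is a weighted average of the $u_i$. It also says that each $u_i$ is an average of $\mathbf 1_{i\in S}$ and the $v_l$, with positive weights. So the largest $u_i$ cannot exceed $1$, and the smallest cannot be negative. All $u_i$ and $v_l$ lie in $[0,1]$, which proves the claim. ∎

By Theorem 5, $L(z)=\log\mathbb Ee^{zT}$ is holomorphic for $|\mathrm{Im}\,z|<2\pi$. On the real line, $L'=f$. The reflection argument in the next lemma comes from the work of Michelen and Sahasrabudhe [23] and of Eremenko and Fryntov [13].

**Lemma 12.** *There are $t_0\in\mathbb R$ and a finite positive measure $\nu$ on $(0,\infty)$ such that*
$$L'(z)=t_0+\int\frac{e^z}{e^z+\rho}\,d\nu(\rho),\qquad|\mathrm{Im}\,z|<\pi .$$

*Proof.* Let $u=\mathrm{Re}\,L$ and $0<b<\pi$. On the strip $0\le y\le b$, consider the harmonic function $u(x+iy)-u(x+i(2b-y))$. It vanishes for $y=b$. It is nonnegative for $y=0$, because $|\mathbb Ee^{zT}|\le\mathbb Ee^{T\,\mathrm{Re}z}$. It tends to $0$ uniformly as $x\to\pm\infty$, because $T$ has finite support.

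By the maximum principle, this function is nonnegative. Differentiating at $y=b$ gives $\partial_yu(x+ib)\le0$, that is, $\mathrm{Im}\,L'(x+ib)\ge0$.

Now let $g(w)=\max T-L'(\log w)$. This function is holomorphic off $(-\infty,0]$, nonnegative and bounded on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. By the characterization of Stieltjes functions [5],
$$g(w)=a+\int_{[0,\infty)}\frac{d\tau(\rho)}{w+\rho}$$
for some $a\ge0$ and some positive measure $\tau$. Boundedness as $w\downarrow0$ shows that $\tau$ has no atom at $0$ and that $d\nu=d\tau/\rho$ is finite. This is the stated form. ∎

Differentiating the representation gives
$$L''(z)=\int\frac{\rho e^z}{(e^z+\rho)^2}\,d\nu,\qquad L'''(z)=\int\frac{\rho e^z(\rho-e^z)}{(e^z+\rho)^3}\,d\nu.\tag{15}$$
In particular $|f''|\le f'$ on $\mathbb R$. Also $f'(0)=s^2$.

**Proof of (6).** By Grönwall's inequality, $f'(\theta)$ and $\bar f'(\theta)$ each lie within a factor $e^{|\theta|}$ of their values at $0$. So for $h>0$,
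$$2s^2(1-e^{-h})\le f(h)-f(-h)\le\bar f(h)-\bar f(-h)+\varepsilon\le2\sigma^2(e^h-1)+\varepsilon .$$
With $t=e^{-h}$, this reads $s^2\le\sigma^2/t+(\varepsilon/2)/(1-t)$. The infimum of the right side over $0<t<1$ is $(\sigma+\sqrt{\varepsilon/2})^2$. Exchanging the roles of $f$ and $\bar f$, we conclude that
$$|s-\sigma|\le\sqrt{\varepsilon/2}=\sqrt{2\varepsilon}\,\|A\|.$$

**Proof of (7).** We may assume $\sigma\ge(k+10)/2\ge\sqrt{10k}$, since otherwise the bound exceeds $1$. Then (6) gives $|s-\sigma|\le0.4\sqrt k$, and so $s\ge0.87\sigma$.

For real $|t|\le1$ we have $|e^{it}+\rho|\ge(1+\rho)\cos(1/2)$. By (15), $|L'''(it)|\le\frac32s^2$. Taylor's formula gives
$$\big|L(it)-it\,\mathbb ET+s^2t^2/2\big|\le s^2|t|^3/4 .$$
So the characteristic function $\varphi$ of $(T-\mathbb ET)/s$ satisfies
$$|\varphi(t)-e^{-t^2/2}|\le\frac{|t|^3}{4s}e^{-t^2/4},\qquad|t|\le s.$$
By Esseen's smoothing inequality [8, XVI.3], the Kolmogorov distance from the law of $T$ to $\mathcal N(\mathbb ET,s^2)$ is at most
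$$\frac1\pi\int_{-s}^s\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,s}\le\frac4s\le\frac{4.6}\sigma .$$

Changing the standard deviation of the normal law from $s$ to $\sigma$ costs at most $|\log(s/\sigma)|/\sqrt{2\pi e}\le0.12\sqrt k/\sigma$. Then moving its mean to $\langle A,P\rangle$ costs at most $\varepsilon/(2\sqrt{2\pi}\,\sigma)\le0.07k/\sigma$. The total is at most
$$\frac{4.6+0.19k}\sigma\le\frac{k+10}{2\sigma}=\frac{(k+10)\|A\|}{\sigma}.$$
This proves (7) and completes the proof of Theorem 6. ∎
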